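# The $k$-Compounds Determine the Tractability and the Index of a Square Switched Difference-Algebraic System

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compound matrices describe how volumes evolve in a dynamical system. We show that they also decide whether a switched difference-algebraic system has unique solutions. Let the pencil of such a system switch arbitrarily within a set of real $n\times n$ pencils, with no assumption on ranks or index. Solutions are unique for every switching signal if and only if, for some $d$, all long products of certain $(d+1)$-compounds vanish and no product of the $d$-compounds does. The index of the system is then the nilpotency index of the $(d+1)$-compounds. It is at most $\binom{n}{d+1}$, and this value is attained for all $0\le d<n$. For finitely many rational pencils, deciding uniqueness is coNEXP-complete, already for two pencils. We describe applications to the growth of $k$-volumes and to the inversion of square switched systems.

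## 1 Introduction

Compound matrices are a standard tool for following $k$-dimensional volumes along a dynamical system (Muldowney, 1990; Wu et al., 2022; Bar-Shalom et al., 2023). Ofir and Margaliot (2021) brought them to difference-algebraic equations (DAEs). Their time-invariant analysis rests on a classical fact: $Bx(j+1)=Ax(j)$ is *tractable*, that is, has at most one solution for each initial condition, if and only if (iff) the pencil $A-\lambda B$ is regular.

Their theorem on time-varying DAEs has tractability as a hypothesis, and this hypothesis cannot be checked one pencil at a time. The scalar equations $0=x(j)$ and $x(j+1)=x(j)$ both have regular pencils. Using the first once and the second afterwards gives infinitely many solutions with $x(0)=0$.

Here, we characterize tractability for the switched DAE
$$
B_{\sigma(j)}x(j+1)=A_{\sigma(j)}x(j),\qquad j=0,1,\dots, \tag{1}
$$
where $\mathcal F=\{(A_a,B_a)\}_{a\in\Sigma}$ is a nonempty family of real $n\times n$ pencils and the signal $\sigma$ is an arbitrary sequence in $\Sigma$. The family may be infinite, and all the matrices may be singular. We prove the following results.

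- Tractability for all signals is equivalent to a condition on products, of bounded length, of compounds of two consecutive orders $d$ and $d+1$. Here $d$ is the dimension of the space of consistent initial conditions. The index, which measures how far ahead the equations must be read to determine the next state, equals the nilpotency index of the $(d+1)$-compounds (Thm. 4).
- The largest index of a tractable family with given $n$ and $d<n$ is exactly $\binom n{d+1}$ (Thm. 7). For a single pencil it is $n-d$.
- Two pencils suffice for an index that is exponential in $n$. For finite rational families, deciding tractability is coNEXP-complete (Thm. 9).

Our starting point is an observation of Ofir and Margaliot (2021, Prop. 7 and Example 3): when their compound pencils are regular, those of order $k>d$ give nilpotent systems. Their pencil $A^{(k)}-\lambda B^{(k)}$, with $k\ge2$, is singular whenever $A$ and $B$ both are. We therefore use a compound that mixes the columns of the two matrices.

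Several papers address the solvability of time-varying DAEs. Luenberger (1977) gave rank conditions on a finite horizon. Brüll (2009) treated a given sequence of pencils under constant-rank assumptions. For arbitrary switching, Anh et al. (2019, 2020) developed the solution and stability theory of jointly index-one families; see also Sutrisno and Trenn (2024). Chávez-Fuentes et al. (2017) gave a sufficient condition for Markovian switching. Related decidability theorems, with very large horizons, are known for pathwise observability (Babaali and Egerstedt, 2003) and for loops with equality guards (Li et al., 2015). We are not aware of an earlier necessary and sufficient algebraic test for the tractability of (1) at arbitrary index, or of a sharp bound on its index.

The paper is arranged as follows. Section 2 collects definitions and known results. Section 3 presents the mixed compounds, and Section 4 uses them to analyze (1). Section 5 determines how large the index can be, and Section 6 gives two applications. The constructions with two pencils are in the Appendix.

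A square matrix is called regular if it is invertible. We write $e^i$ for the $i$th canonical vector, $\otimes$ for the Kronecker product, $\|\cdot\|$ for the spectral norm, and $\rho(\cdot)$ for the spectral radius. The letters $\alpha,\beta$ denote increasing $k$-tuples from $\{1,\dots,n\}$, and $A(\alpha|\beta)$ is the minor with rows $\alpha$ and columns $\beta$.

## 2 Preliminaries

### 2.1 Multiplicative compound of a matrix

The $k$-multiplicative compound $A^{(k)}$ is the matrix of all $k\times k$ minors of $A$, in lexicographic order, with $A^{(0)}:=1$. It is nonzero iff $\operatorname{rank}(A)\ge k$. The Cauchy–Binet theorem gives $(AB)^{(k)}=A^{(k)}B^{(k)}$. For square $A$, the eigenvalues [singular values] of $A^{(k)}$ are the products of $k$ eigenvalues [singular values] of $A$. The parallelotope spanned by the columns of $X\in\mathbb R^{n\times k}$ has volume $\|X^{(k)}\|$.

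### 2.2 Products of matrices

We use two classical theorems.

**Proposition 1** (Levitzki; see Radjavi and Rosenthal, 2000, Ch. 2). *If every element of a multiplicative semigroup of $r\times r$ matrices is nilpotent, then every product of $r$ of its elements is zero.*

**Proposition 2** (Berger and Wang, 1992). *For a finite set $\mathcal M$ of square matrices of the same size,*
$$
\lim_{N\to\infty}\max_{M_i\in\mathcal M}\|M_N\cdots M_1\|^{1/N}=\sup_{N\ge1}\max_{M_i\in\mathcal M}\rho(M_N\cdots M_1)^{1/N}.
$$

### 2.3 Switched difference-algebraic equations

A *word* of length $|w|=N$ is a sequence $w=w_0\cdots w_{N-1}$ in $\Sigma$. A *solution along $w$* is a sequence $x(0),\dots,x(N)$ that satisfies (1) for $j<N$ with $\sigma(j)=w_j$. These solutions form a space $S(w)$. Counting equations gives $\dim S(w)\ge n$. Define
$$
\begin{aligned}
V(w)&:=\{x(0)\mid x\in S(w)\},\\
K(w)&:=\{x(0)\mid x\in S(w),\ x(N)=0\},\\
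W(w)&:=\{x(N)\mid x\in S(w),\ x(0)=0\}.
\end{aligned}
$$
Restricting solutions, or extending them by zero, shows that
$$
K(u)\subseteq V(uv)\subseteq V(u),\qquad W(v)\subseteq W(uv). \tag{2}
$$

An initial condition is *consistent* for $\sigma$ if it starts a solution defined for all $j\ge0$. The consistent initial conditions form the subspace
$$
\mathcal V(\sigma)=\bigcap_{N}V(\sigma(0)\cdots\sigma(N-1)). \tag{3}
$$
Indeed, fix $x(0)$ in the intersection. The values of $x(1)$ that occur in solutions of length $N$ form a decreasing sequence of nonempty affine subspaces, so some value occurs for all $N$. Repeating this choice gives an infinite solution. By (2) and (3), $\mathcal V(\sigma)=V(w)$ for every sufficiently long prefix $w$ of $\sigma$.

**Definition 1.** The family $\mathcal F$ is *tractable* if, for every signal, the only solution of (1) with $x(0)=0$ is zero. Its *index* $\nu$ is the supremum of the lengths of the words that admit a solution with $x(0)=0$ and $x(1)\neq0$. If there is no such word, then $\nu:=0$.

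Equivalently, $\nu\le L$ iff
$$
\ker(B_a)\cap V(v)=\{0\}\quad\text{for all }a\in\Sigma\text{ and all }|v|\ge L. \tag{4}
$$
By (2), it is enough to check $|v|=L$.

For a single regular pencil, the Weierstrass form shows that $\nu$ is the usual index. This is the Drazin index of $(A-\lambda B)^{-1}B$, for any $\lambda$ at which the inverse exists. For $L=1$, condition (4) reads $\ker(B_a)\cap A_b^{-1}(\operatorname{range}B_b)=\{0\}$ for all $a,b$. This is the jointly index-one condition of Anh et al. (2019).

## 3 The mixed $k$-compound of a matrix pencil

**Definition 2.** Let $A,B\in\mathbb R^{n\times n}$ and $k\in\{0,\dots,n\}$. The *mixed $k$-compound* $C_k(A,B)$ is an $\binom nk\times\binom nk$ matrix. Its $(\alpha,\beta)$ entry is the determinant of the matrix obtained from $A$ by replacing columns $\alpha_1,\dots,\alpha_k$ with columns $\beta_1,\dots,\beta_k$ of $B$. For a word $w$ of length $N$, let
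$$
C_k(w):=C_k(A_{w_0},B_{w_0})\cdots C_k(A_{w_{N-1}},B_{w_{N-1}}).
$$
The empty product is the identity, and $C_{n+1}(w):=0$ for every $w$.

Thus $C_0(A,B)=\det(A)$, $C_n(A,B)=\det(B)$, and $C_k(I,B)=B^{(k)}$. If $A$ is regular, then factoring it out of each determinant gives
$$
C_k(A,B)=\det(A)\,(A^{-1}B)^{(k)}. \tag{5}
$$
By (5) and continuity, every pencil satisfies
$$
\det(A-\lambda B)=\sum_{k=0}^n(-\lambda)^k\operatorname{tr}C_k(A,B). \tag{6}
$$

Call a word $w$ *proper* if $\dim S(w)=n$ and the only solution along $w$ that vanishes at both ends is zero. The next result identifies the products that vanish.

**Proposition 3.** *We have $C_k(w)\neq0$ iff $w$ is proper and $\dim K(w)\le k\le\dim V(w)$.*

*Proof.* The case $k=n+1$ is trivial. Let $k\le n$ and $N:=|w|$. Add to the equations of $S(w)$ the $n$ boundary conditions
$$
x_i(0)=0\quad(i\in\alpha),\qquad x_i(N)=0\quad(i\notin\beta). \tag{7}
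$$
We claim that the resulting square system has determinant $\pm(C_k(w))_{\alpha\beta}$, with a sign that depends only on $n,N,\alpha,\beta$.

Suppose first that all the $A_{w_j}$ are regular. Eliminating $x(0),\dots,x(N-1)$ contributes the factor $\prod_j\det(A_{w_j})$ and gives $x(0)=Fx(N)$, where
$$
F:=A_{w_0}^{-1}B_{w_0}\cdots A_{w_{N-1}}^{-1}B_{w_{N-1}}.
$$
The remaining system (7) in $x(N)$ has determinant $\pm F(\alpha|\beta)$. The claim follows from (5), and it extends to all matrices by continuity.

Since $\dim S(w)\ge n$, the entry $(C_k(w))_{\alpha\beta}$ is therefore nonzero iff the $n$ functionals in (7) form a basis of the dual space $S(w)^*$. This forces $w$ to be proper.

Now let $w$ be proper. The functionals $x_i(0)$ span a space of dimension $\dim V(w)$. The functionals $x_i(N)$ span a space of dimension $n-\dim K(w)$. Together the two lists span $S(w)^*$. Hence a basis with $k$ elements from the first list and $n-k$ from the second can exist only if $\dim K(w)\le k\le\dim V(w)$.

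Conversely, assume these inequalities. Choose $\dim K(w)$ elements of the first list that span a complement of the span of the second. Enlarge them to $k$ independent elements of the first list. These can be completed to a basis using the second list. ∎

**Remark 1.** Up to sign, the entries of $C_k(A,B)$ are maximal minors of $[A\ \ B]$. Their multiplicativity under the composition of linear relations is known: it is the representation of linear relations on the exterior algebra (Neretin, 1996). Proper words correspond to the solvable and conditionable systems of Luenberger (1977).

## 4 Analysis of the switched DAE

### 4.1 Tractability and index

We can now state the main result.

**Theorem 4.** *Let $\mathcal F$ be a nonempty, possibly infinite, family of real $n\times n$ pencils. The following three conditions are equivalent.*

*(a) $\mathcal F$ is tractable.*

*(b) The index $\nu$ is finite.*

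*(c) There is a $d\in\{0,\dots,n\}$ such that, with $r:=\binom n{d+1}$,*
$$
C_{d+1}(w)=0\ \text{ whenever }|w|=r,\qquad C_d(w)\neq0\ \text{ whenever }|w|=r+1.
$$

*If they hold, then $C_d(w)\ne0$ for every word, $\dim\mathcal V(\sigma)=d$ for every signal, $\dim V(w)=d$ whenever $|w|\ge\nu$, and*
$$
\nu=\min\{L\ge0\mid C_{d+1}(w)=0\text{ whenever }|w|=L\}\le\binom n{d+1}. \tag{8}
$$

*Proof.* We first show that if $a\in\Sigma$ and both $v$ and $av$ are proper, then
$$
\dim\big(\ker(B_a)\cap V(v)\big)=\dim V(v)-\dim V(av). \tag{9}
$$
Let $Z(w)$ be the space of solutions along $w$ with $x(0)=0$. For proper $w$ it has dimension $n-\dim V(w)$. The map $x\mapsto x(1)$ takes $Z(av)$ onto $\ker(B_a)\cap V(v)$, and its kernel is a copy of $Z(v)$. This proves (9).

Suppose that (a) holds. A solution that vanishes at both ends extends by zero to an infinite solution, so it is zero. Hence $\dim S(w)\le2n$ for every word. Joining two solutions imposes $n$ conditions, so
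$$
\dim S(uv)\ge\dim S(u)+\dim S(v)-n.
$$
If $\dim S(w)>n$, then the $i$-fold repetition $w^i$ satisfies $\dim S(w^i)\ge n+i$. This is impossible for $i>n$. Thus every word is proper, and in particular
$$
\dim W(w)=n-\dim V(w). \tag{10}
$$

Fix a word $u$ and a signal $\sigma$. A vector in $W(u)\cap\mathcal V(\sigma)$ lies on a solution along $u\sigma$ that starts at zero. Therefore
$$
W(u)\cap\mathcal V(\sigma)=\{0\}, \tag{11}
$$
and (10) gives $\dim\mathcal V(\sigma)\le\dim V(u)$. Let $d:=\min_u\dim V(u)$. Since $\mathcal V(\sigma)$ is itself one of the spaces $V(u)$, it has dimension $d$ for every $\sigma$.

We have $K(w)\subseteq\mathcal V(w\sigma)$, so $\dim K(w)\le d\le\dim V(w)$. By Prop. 3, every word satisfies
$$
C_d(w)\ne0,\qquad\text{and}\qquad C_{d+1}(w)=0\iff\dim V(w)=d. \tag{12}
$$
Let $w$ be nonempty. Applying (3) to the periodic signal $www\cdots$ gives $\dim V(w^i)=d$ for large $i$. By (12), $C_{d+1}(w)$ is nilpotent. If $d<n$, Prop. 1 shows that $C_{d+1}$ vanishes on all words of length $r$. If $d=n$, this holds by convention. So (a) implies (c).

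Still assuming (a), we determine the index. By (4) and (9), $\nu\le L$ iff $\dim V(av)=\dim V(v)$ for all $a$ and all $|v|\ge L$. If this holds, then for every word $u$ and every $|v|\ge L$,
$$
\dim V(v)=\dim V(uv)\le\dim V(u),
$$
so $\dim V(v)=d$. Conversely, if $\dim V(v)=d$ for all $|v|\ge L$, then the equality clearly holds. Together with (12), this proves (8) and the other final assertions for this value of $d$.

Suppose that (c) holds for some $d$, and let $a\in\Sigma$ and $|v|=r$. Since $C_d(av)\ne0$, also $C_d(v)\ne0$. Since $C_{d+1}(v)=0$, also $C_{d+1}(av)=0$. By Prop. 3, both words are proper and $\dim V(v)=\dim V(av)=d$. Now (9) and (4) give $\nu\le r$, so (c) implies (b).

Suppose that (a) fails. Shifting time in a nonzero solution that starts at zero gives an infinite solution with $x(0)=0\ne x(1)$, so $\nu=\infty$. Thus (b) implies (a).

Finally, for any $d$ as in (c), we showed that $\nu\le r$ and that $\dim V(v)=d$ for $|v|=r$. So this $d$ is the common dimension of the spaces $\mathcal V(\sigma)$. ∎

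In particular, suppose that some solution leaves the origin at time $1$ and is defined up to time $\binom n{\lfloor n/2\rfloor}+1$. Then uniqueness fails for some signal. This threshold does not depend on the number of pencils or on their entries.

**Example 1.** Let $A_1=A_2=I_3$,
$$
B_1=\begin{bmatrix}1&0&1\\1&0&2\\0&0&0\end{bmatrix},\qquad
B_2=\begin{bmatrix}0&0&1\\0&0&0\\0&1&1\end{bmatrix}.
$$
Then $B_1^{(2)}=e^1(e^2)^T$ and $B_2^{(2)}=-e^2(e^3)^T$. All products of three of these compounds vanish, but $B_1^{(2)}B_2^{(2)}\neq0$. Both $B_1$ and $B_2$ preserve the set of nonnegative vectors that are not multiples of $e^1$ or of $e^2$, so no product of $B_1,B_2$ vanishes.

By Thm. 4, the family is tractable with $d=1$ and $\nu=3$, although each pencil alone has index $2$. A solution of length three along the word $112$ is $0,\ e^2,\ e^3-e^1,\ 2e^2-e^3$.

**Remark 2.** Suppose that the pencils label the edges of a strongly connected graph with $s$ vertices, and that words and signals must be walks. Then Thm. 4 holds with $\binom n{d+1}$ replaced by $s\binom n{d+1}$. The proof needs three changes.

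- Extend $w$ to a closed walk before repeating it. This does not decrease $\dim S(w)$.
- Before appending $\sigma$ or $v$ to $u$, extend $u$ by a connecting walk. This does not increase $\dim V(u)$.
- Apply Prop. 1 to the matrices $e^p(e^q)^T\otimes C_{d+1}(a)$, where $a$ is an edge from $p$ to $q$. Products that do not follow a closed walk are automatically nilpotent.

The complete graph with loops, with edge labels $(A_p,B_q)$, covers the other common model $B_{\sigma(j+1)}x(j+1)=A_{\sigma(j)}x(j)$ with $s$ modes.

### 4.2 Weierstrass form and periodic signals

A tractable family splits into a forward part and a nilpotent backward part, in coordinates that depend on a finite window of the signal. The construction follows the time-invariant one of Berger et al. (2012). Extend the signal arbitrarily to negative times.

**Proposition 5.** *Let $\mathcal F$ be tractable, with $d$ and $\nu$ as in Thm. 4. For every signal there are regular matrices $P_j,T_j$ such that*
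$$
P_jA_{\sigma(j)}T_j=\operatorname{diag}(J_j,I_{n-d}),\qquad P_jB_{\sigma(j)}T_{j+1}=\operatorname{diag}(I_d,E_j), \tag{13}
$$
*and $E_jE_{j+1}\cdots E_{j+\nu-1}=0$. The matrix $T_j$ is a function of $\sigma(j-\nu),\dots,\sigma(j+\nu-1)$, and $J_j$ is a function of $\sigma(j),\dots,\sigma(j+\nu)$. The first $d$ columns of $T_j$ are an orthonormal basis of the consistent states at time $j$.*

*Proof.* Let
$$
V_j:=V(\sigma(j)\cdots\sigma(j+\nu-1)),\qquad W_j:=W(\sigma(j-\nu)\cdots\sigma(j-1)).
$$
By Thm. 4 and (10), their dimensions are $d$ and $n-d$, and the same holds for longer words. By (2), extending the first word to the right, or the second to the left, does not change these spaces. So $V_j$ is the space of consistent states at time $j$, and (11) gives $\mathbb R^n=V_j\oplus W_j$. Extending each word by one letter gives
$$
A_{\sigma(j)}V_j\subseteq B_{\sigma(j)}V_{j+1},\qquad B_{\sigma(j)}W_{j+1}\subseteq A_{\sigma(j)}W_j. \tag{14}
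$$

Suppose that $B_{\sigma(j)}y=A_{\sigma(j)}z$ with $y\in V_{j+1}$ and $z\in W_j$. Then $y\in W_{j+1}$ and $z\in V_j$, so $y=z=0$.

Fix an orthonormal basis for each subspace of $\mathbb R^n$, and let $\hat V_j,\hat W_j$ be the basis matrices of $V_j,W_j$. By the above, we may set
$$
T_j:=[\hat V_j\ \ \hat W_j],\qquad P_j:=[B_{\sigma(j)}\hat V_{j+1}\ \ A_{\sigma(j)}\hat W_j]^{-1}.
$$
Then (14) gives (13). The equation $A_{\sigma(j)}\hat V_j=B_{\sigma(j)}\hat V_{j+1}J_j$ gives the stated dependence of $J_j$.

Finally, choose $\eta(j+\nu)$ arbitrarily and define $\eta(i):=E_i\eta(i+1)$ backwards. Then $\hat W_i\eta(i)$ is a solution on $j\le i\le j+\nu$. Hence $\hat W_j\eta(j)\in V_j\cap W_j=\{0\}$, so the product of the $E_i$ is zero. ∎

The form (13) also solves the forced equation $B_{\sigma(j)}x(j+1)=A_{\sigma(j)}x(j)+f(j)$ for every $f$. The first block is an explicit recursion. The second block at time $j$ is a finite sum involving $f(j),\dots,f(j+\nu-1)$.

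We next express the compounds in these coordinates. For $w=\sigma(0)\cdots\sigma(N-1)$, put $J:=J_{N-1}\cdots J_0$ and $E:=E_0\cdots E_{N-1}$. Then
$$
C_k(w)=\gamma\,T_0^{(k)}\,C_k\big(\operatorname{diag}(J,I),\operatorname{diag}(I,E)\big)\,(T_N^{-1})^{(k)}, \tag{15}
$$
where $\gamma:=\prod_{j=0}^{N-1}\det(P_jT_j)^{-1}$ does not depend on $k$. This follows from (5) and (13) when the $J_j$ are regular, and by continuity in the $J_j$ otherwise.

For a nonempty word $w$, define
$$
\chi_w(\lambda):=\sum_{k=0}^n(-\lambda)^k\operatorname{tr}C_k(w).
$$
For a single letter this is $\det(A-\lambda B)$, by (6). The next result is the switched counterpart of the equivalence between tractability and regularity.

**Proposition 6.** *The family $\mathcal F$ is tractable iff the polynomials $\chi_w$ are all nonzero and have the same degree. This degree is $d$. The roots of $\chi_w$ are then the eigenvalues of the map $x(0)\mapsto x(|w|)$ on the consistent initial conditions of the periodic signal $www\cdots$.*

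*Proof.* Let $\mathcal F$ be tractable, and extend $w$ periodically in both directions. Then $T_N=T_0$ and $E$ is nilpotent. By (15) and (6),
$$
\chi_w(\lambda)=\gamma\det(J-\lambda I_d)\det(I-\lambda E)=\gamma\det(J-\lambda I_d).
$$

Conversely, let every $\chi_w$ have degree $d$. Then $C_d(w)\ne0$, and $\operatorname{tr}\big(C_{d+1}(w)^i\big)=\operatorname{tr}C_{d+1}(w^i)=0$ for all $i\ge1$. So $C_{d+1}(w)$ is nilpotent for every nonempty $w$, and Prop. 1 gives condition (c) of Thm. 4. ∎

**Example 2.** Ofir and Margaliot (2021) study the backward Leslie model $Lx(j+1)=x(j)$, where
$$
L=\begin{bmatrix}b_1&b_2&0\\p_1&0&0\\0&p_2&0\end{bmatrix}.
$$
Let the parameters take arbitrary positive values at each step. We have $L^{(3)}=0$. Only the first column of $L^{(2)}$ is nonzero, and its first entry is $-b_2p_1\ne0$. So the model is tractable with $d=2$ and $\nu=1$.

Now also allow $b_2=0$. Every pencil is still regular. However, $\det(I-\lambda L)=1-b_1\lambda-b_2p_1\lambda^2$ no longer has constant degree, so the model is not tractable.

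## 5 The size of the index

### 5.1 The largest index

The index of a single pencil is at most $n-d$. Under switching, the nilpotency index in (8) can be as large as the dimension of the compound.

**Theorem 7.** *For all $0\le d<n$ there is a finite tractable family of $n\times n$ pencils, with all $A_a=I_n$, whose consistent subspaces have dimension $d$ and whose index is $\binom n{d+1}$.*

*Proof.* Let $k:=d+1$ and $r:=\binom nk$. If $k=n$, take the single pencil with $B=\operatorname{diag}(1,\dots,1,0)$. Assume that $k<n$.

Assign a vector of $\mathbb R^n$ to every binary string of length less than $n$, so that any $n$ of these vectors are independent. Distinct points $(1,t,\dots,t^{n-1})$ will do. Let $s^1<\dots<s^r$ be the binary strings of length $n$ with exactly $k$ zeros, in lexicographic order. Let $U_i$ [$Y_i$] be the span of the vectors of those prefixes of $s^i$ that are followed in $s^i$ by $0$ [by $1$]. Then $\dim U_i=k$ and $\dim Y_i=n-k$.

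A prefix that is followed by $0$ in $s^i$ and by $1$ in $s^l$ exists iff $i<l$, and it is then unique. The spaces $U_i$ and $Y_l$ together involve at most $n$ of the assigned vectors, and these are independent. Hence
$$
\dim(U_i\cap Y_l)=\begin{cases}1,&i<l,\\0,&i\ge l.\end{cases} \tag{16}
$$

For $a=1,\dots,r-1$, choose $X_a\in\mathbb R^{n\times k}$ with range $U_a$, and $R_a\in\mathbb R^{k\times n}$ with kernel $Y_{a+1}$. Put
$$
A_a:=I_n,\qquad B_a:=X_aGR_a,
$$
where the regular $k\times k$ matrix $G$ is chosen below. For $w=a_1\cdots a_N$, the matrix $C_l(w)$ is the $l$-multiplicative compound of
$$
X_{a_1}G\,(R_{a_1}X_{a_2})\,G\cdots(R_{a_{N-1}}X_{a_N})\,G\,R_{a_N}. \tag{17}
$$
By (16), $R_aX_b$ has rank $k$ if $a<b$, and rank $k-1=d$ otherwise. So $C_k(w)\ne0$ iff $a_1<\dots<a_N$. Such words exist for $N=r-1$, but not for $N=r$.

By Thm. 4, it remains to choose $G$ so that $C_d(w)\ne0$ whenever $|w|=r+1$. For $d=0$ any regular $G$ works. For $d\ge1$, the finitely many $k\times k$ matrices $(R_aX_b)^{(d)}$ are nonzero. Choose $\xi,\eta\in\mathbb R^k$ with
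$$
\eta^T(R_aX_b)^{(d)}\xi\ne0\quad\text{for all }a,b.
$$
Since $d=k-1$, every vector of $\mathbb R^k$ is the $d$-compound of a $k\times d$ matrix. Write $\xi=\Xi^{(d)}$ and $\eta=H^{(d)}$, and let $G_0:=\Xi H^T$. Then $G_0^{(d)}=\xi\eta^T$.

With $G_0$ in place of $G$, the $d$-compound of (17) is a nonzero multiple of $(X_{a_1}^{(d)}\xi)(\eta^TR_{a_N}^{(d)})$. This is nonzero, because $X_{a_1}$ has a left inverse and $R_{a_N}$ has a right inverse. There are finitely many words of length $r+1$, so $G:=G_0+\varepsilon I_k$ works for all small $\varepsilon>0$. ∎

**Remark 3.** The number $\binom nk$ arises in a similar way in the skew two-families theorem (Lovász, 1977; Frankl, 1982). Set pairs with intersections of size one, akin to (16), are studied by Füredi et al. (2023).

Large indices cannot occur when the family is convex, as in polytopic uncertainty models.

**Proposition 8.** *If $\mathcal F$ is tractable and is a convex set of pairs $(A,B)$, then $\nu\le n-d$.*

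*Proof.* Let $\delta_N:=\max_{|w|=N}\dim V(w)$. This sequence is non-increasing, starts at $n$, and first equals $d$ at $N=\nu$. Since $\dim K(w)\le d$, Prop. 3 shows that a word of length $N$ attains the maximum iff $C_{\delta_N}(w)\ne0$.

Finitely many polynomials, none of which vanishes identically on a convex set, are all nonzero at some point of that set. So there are $a,b\in\Sigma$ and a word $v$ of length $N$ such that $v$, $av$, $vb$ and $avb$ all attain their maxima. By (9) and $V(vb)\subseteq V(v)$,
$$
\delta_N-\delta_{N+1}\ge\delta_{N+1}-\delta_{N+2}.
$$
Thus the sequence decreases strictly until it reaches $d$. ∎

### 5.2 Two pencils and the complexity of tractability

The family in Thm. 7 has many pencils. The next result shows that exponential growth occurs with two, and that no essentially simpler test than Thm. 4 exists. Recall that coNEXP is the class of problems whose complements can be solved in nondeterministic time $2^{\operatorname{poly}}$.

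**Theorem 9.**

*(a) There is a $c>0$ such that, for all large $n$, some tractable family of two $n\times n$ pencils has index at least $2^{cn}$.*

*(b) Deciding whether a finite family of square rational pencils is tractable is coNEXP-complete under polynomial-time reductions. This remains true for two pencils with integer entries.*

The proof is in the Appendix. The dimension $n$ is part of the input in (b). By the time hierarchy theorem, there is no polynomial-time test for tractability.

## 6 Applications

### 6.1 The growth of $k$-volumes

Let $\mathcal F$ be finite and tractable, and let $1\le k\le d$. Given $k$ solutions of (1) for the same signal, put
$$
y(j):=[x^1(j)\ \cdots\ x^k(j)]^{(k)}.
$$
Then $\|y(j)\|$ is the volume that they span, and $y$ solves the compound DAE of Ofir and Margaliot (2021). Define
$$
\rho_k:=\lim_{N\to\infty}\big(\sup\|y(N)\|\big)^{1/N},
$$
where the supremum is over all signals and all orthonormal consistent initial conditions. The limit exists by submultiplicativity. The $k$-volumes decay exponentially, uniformly in the signal, iff $\rho_k<1$.

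Let $\lambda_1(w),\dots,\lambda_d(w)$ be the roots of $\chi_w$, in order of decreasing modulus.

**Theorem 10.** *If $\mathcal F$ is finite and tractable and $1\le k\le d$, then*
$$
\rho_k=\lim_{N\to\infty}\max_{|w|=N}\left(\frac{\|C_{d-k}(w)\|}{\|C_d(w)\|}\right)^{1/N}=\sup_{|w|\ge1}|\lambda_1(w)\cdots\lambda_k(w)|^{1/|w|}.
$$

*Proof.* By Prop. 5, $\sup\|y(N)\|=\max_\sigma\|J^{(k)}\|$, where $J=J_{N-1}\cdots J_0$.

For $N\ge\nu$ we have $E=0$ in (15). The $(\alpha,\beta)$ entry of $C_{d-k}(\operatorname{diag}(J,I),\operatorname{diag}(I,0))$ vanishes unless $\alpha,\beta\subseteq\{1,\dots,d\}$. In that case it equals, up to sign, the $k\times k$ minor of $J$ that omits rows $\beta$ and columns $\alpha$. So this matrix has the same Frobenius norm as $J^{(k)}$, and the corresponding matrix $C_d$ has norm one.

The $T_j$ take finitely many values. By (15), $\|C_{d-k}(w)\|/\|C_d(w)\|$ lies between two fixed positive multiples of $\|J^{(k)}\|$. This proves the first equality.

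For the second, we use the lifting of Kozyakin (2014); see also Dai (2014). For a word $u$ of length $\nu+1$, let $J(u)$ be the corresponding matrix $J_j$. Let $u^-$ and $u^+$ be its prefix and suffix of length $\nu$. Put
$$
M_u:=e^{u^+}(e^{u^-})^T\otimes J(u)^{(k)},
$$
where the canonical vectors are indexed by the words of length $\nu$.

A product $M_{u_{N-1}}\cdots M_{u_0}$ vanishes unless the $u_j$ are consecutive windows of a signal $\sigma$. In that case its norm is $\|J^{(k)}\|$. It is nilpotent unless $u_{N-1}^+=u_0^-$, that is, unless the windows come from the periodic repetition of $w=\sigma(0)\cdots\sigma(N-1)$. Its spectral radius is then $|\lambda_1(w)\cdots\lambda_k(w)|$, by Prop. 6. Now apply Prop. 2. ∎

For $k=1$, this characterizes uniform exponential stability at any index, extending the index-one theory of Anh et al. (2020). For one pencil, it gives the eigenvalue-product criterion of Ofir and Margaliot (2021).

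The proof of their stable subspace theorem uses only uniform stability and the decay of the volumes $\|y(j)\|$. So if (1) is uniformly stable and $\rho_k<1$, then for every signal the solutions that converge to zero form a space of dimension at least $d-k+1$.

### 6.2 Inversion of square switched systems

Consider
$$
\xi(j+1)=F_{\sigma(j)}\xi(j)+G_{\sigma(j)}u(j),\qquad y(j)=H_{\sigma(j)}\xi(j)+D_{\sigma(j)}u(j),
$$
with $\xi\in\mathbb R^p$ and $u,y\in\mathbb R^q$. Call the system *invertible* if, for every signal, $\xi(0)=0$ and $y\equiv0$ imply $u\equiv0$. Without switching, the input can then be recovered with delay at most $p$ (Sain and Massey, 1969). Sundaram and Hadjicostis (2006) study inverters with a given delay for switched systems. Thm. 4 shows that, in the square case, a uniform delay always exists.

**Proposition 11.** *If the system is invertible, then $u(0)$ is determined by $\xi(0)$ and by $y(j),\sigma(j)$ for $0\le j\le L$, where $L:=\binom{p+q}{\lfloor(p+q)/2\rfloor}$.*

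*Proof.* Put $x(j):=(\xi(j),u(j-1))$. The state equation and the constraint $y(j)=0$ form a square DAE of dimension $p+q$, which is tractable by assumption. By (8), its index is at most $L$. Taking $u(-1)=0$, we see that $\xi(0)=0$ and $y(0)=\dots=y(L)=0$ imply $u(0)=0$. The claim follows by linearity. ∎

## 7 Conclusion

For square pencils under arbitrary switching, two consecutive compounds determine tractability, the dimension of the consistent subspaces, and the index. This gives the exact worst-case index $\binom n{d+1}$ and a decision procedure whose complexity class is optimal. For finite families, the lower compounds give the growth rates of volumes.

We have not determined the best exponent $c$ for a fixed number of pencils in Thm. 9. Another direction is to apply Prop. 8 to the Jacobians of a nonlinear DAE, as a basis for $k$-contraction at higher index.

## Appendix: Proof of Theorem 9

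By Thm. 4, a family is not tractable iff some word of length $\binom n{\lfloor n/2\rfloor}+1$ admits a solution with $x(0)=0\ne x(1)$. Such a word can be guessed, and then checked by Gaussian elimination, in exponential time. So tractability is in coNEXP. We prove both lower bounds with one construction.

**Step 1: pencils selected by a window of the signal.** A *selector* of length $\ell$ and width $s$ consists of maps
$$
\delta_i:\{1,\dots,s\}\times\{0,1\}\to\{1,\dots,s\},\qquad i=1,\dots,\ell,
$$
and a $4\times4$ pencil $(\bar A_q,\bar B_q)$ for each state $q$. It starts in state $1$, reads $\ell$ bits, using $\delta_i$ for the $i$th, and selects the pencil of its last state.

For a binary signal $\sigma$, let $q(t)$ be the last state for the window $\sigma(t)\cdots\sigma(t+\ell-1)$. Consider
$$
\bar B_{q(t)}z(t+1)=\bar A_{q(t)}z(t),\qquad z(0)=0. \tag{18}
$$
We realize (18) with two pencils. Let $x=(z,p_1,\dots,p_\ell)$, where $z\in\mathbb R^4$ and $p_i\in\mathbb R^s\otimes\mathbb R^8$. Define linear maps by
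$$
\Delta_{i,a}e^q:=e^{\delta_i(q,a)},\qquad \Pi\big(e^q\otimes(z,z')\big):=\bar B_qz'-\bar A_qz.
$$
The equations for the letter $a\in\{0,1\}$ are
$$
\begin{aligned}
p_1(j+1)&=e^{\delta_1(1,a)}\otimes(z(j),z(j+1)),\\
p_i(j+1)&=(\Delta_{i,a}\otimes I_8)\,p_{i-1}(j),\qquad i=2,\dots,\ell,\\
0&=\Pi\,p_\ell(j).
\end{aligned} \tag{19}
$$
This is a square DAE of dimension $4+8s\ell$.

If $x(0)=0$, then the first two lines determine the $p_i$ from $z$. They give $p_\ell(j)=0$ for $j<\ell$, and
$$
p_\ell(t+\ell)=e^{q(t)}\otimes(z(t),z(t+1)).
$$
So the third line at time $t+\ell$ is (18) at time $t$. Hence (19) is tractable iff (18) has only the zero solution for every signal. Moreover, a solution of (18) up to time $N$ gives a solution of (19) up to time $N$, and both leave zero at the same time.

**Step 2: the selected pencils.** An instance of Post's correspondence problem consists of pairs of strings $(u_i,v_i)$, $i=1,\dots,m$, over $\{1,2\}$. A *match* is a nonempty sequence $i_1,\dots,i_T$ with $u_{i_1}\cdots u_{i_T}=v_{i_1}\cdots v_{i_T}$. Let $[u]$ be the value of $u$ in base $3$. Distinct strings have distinct values. Encoding this problem in matrices goes back to Paterson (1970).

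Write $z=(h,g,\varphi,\psi)$, and let a prime denote the next time. We use the following pencils.

- *Pencil $0$:* $z'=z$.
- *Pencil $i$, for $1\le i\le m$:* $h'=h$, $\ g'=0$, $\ \varphi'=3^{|u_i|}\varphi+[u_i]h$, $\ \psi'=3^{|v_i|}\psi+[v_i]h$.
- *Reset:* $0=g+\varphi-\psi$, $\ g'=h'$, $\ \varphi'=0$, $\ \psi'=0$.

Starting from $z(0)=0$, the state is zero up to the first reset. After any reset it is $(h,h,0,0)$, with $h$ free. Suppose that the pencils used before the next reset, other than pencil $0$, are $i_1,\dots,i_T$. If $T=0$, that reset requires $h=0$. Otherwise it requires
$$
\big([u_{i_1}\cdots u_{i_T}]-[v_{i_1}\cdots v_{i_T}]\big)\,h=0.
$$
Consequently, if resets occur infinitely often, a nonzero solution exists iff some stretch between two consecutive resets spells a match.

**Step 3: a counter that forces resets.** Fix $\kappa\ge1$. A *clock symbol* is either $\#$ or a pair $(b,c)\in\{0,1\}^2$, read as a digit and an incoming carry. A string $s_0\cdots s_{\kappa+1}$ of clock symbols is *legal* if it contains $\#$ and one of the following holds:

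1. $s_0=s_{\kappa+1}=\#$, and $s_1$ is a pair with carry $1$.
2. $s_0=(b,c)$, the symbol $s_{\kappa+1}$ is a pair with digit $b+c \bmod 2$, and either $s_1$ is a pair with carry $bc$, or $s_1=\#$ and $bc=0$.

No infinite sequence has all its factors of length $\kappa+2$ legal. In such a sequence, the symbols $\#$ would repeat with period $\kappa+1$ and would never be adjacent. The digits between two consecutive symbols $\#$ would form a number with at most $\kappa$ binary digits, least significant first. This number would increase by one in every period without overflow, which is impossible.

On the other hand, write the numbers $0,1,\dots,2^\kappa-1$ with $\kappa$ digits each. Attach to each number the carries that arise on adding one, and precede it by $\#$. We call the result the *counting string*. Its first $(2^\kappa-1)(\kappa+1)\ge2^\kappa$ factors of length $\kappa+2$ are legal.

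**Step 4: the selector.** Consider pairs formed by a clock symbol and a *label* in $\{0,\dots,m\}$. Number them $1,\dots,M$, where $M:=5(m+1)$. Encode number $a$ by the binary codeword $11\,0^a\,1\,0^{M+1-a}$. In a concatenation of codewords, $11$ occurs exactly at the beginnings of the codewords.

Let $\ell:=(\kappa+2)(M+4)$. The selector acts on a window as follows.

- If the window consists of $\kappa+2$ codewords whose clock symbols form a legal string, it selects the pencil named by the first label.
- If the window contains $11$ but does not begin with $11$, it selects pencil $0$.
- Otherwise it selects the reset.

The maps $\delta_i$ may depend on the position $i$. So the selector needs to store only the first codeword, the position of the middle $1$ in the current codeword, and a fixed number of bits. Its width is $O(M^2)$, independently of $\kappa$, and it can be built in time polynomial in $M$ and $\kappa$. It has two properties.

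*Every signal selects the reset infinitely often.* Otherwise, all sufficiently late windows contain $11$, and those that begin with $11$ consist of codewords with a legal string of clock symbols. By induction, a tail of the signal is a concatenation of codewords in which any $\kappa+2$ consecutive clock symbols form a legal string. This contradicts Step 3.

*Every sequence $i_1,\dots,i_T$ in $\{1,\dots,m\}$ with $0\le T\le2^\kappa$ is spelled by some stretch between consecutive resets, of length at least $2^\kappa$.* To see this, label the first $T$ symbols of the counting string by $i_1,\dots,i_T$, and label the rest by $0$. Encode it, precede it by $\ell$ zeros, and follow it by infinitely many zeros. The windows at times $0$ and $1$ select the reset. No further reset occurs until the first $2^\kappa$ codewords have passed. Apart from pencil $0$, the pencils selected before the next reset are exactly $i_1,\dots,i_T$.

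**Step 5: conclusion.** For (a), take $m=0$. There is no match, so (19) is tractable. Its dimension is $O(\kappa)$. Choosing $h=1$ at the start of the long stretch in Step 4 shows that its index is at least $2^\kappa$. Other dimensions are obtained by adding decoupled equations $x_i(j+1)=x_i(j)$.

For (b), fix a language in NEXP and a nondeterministic Turing machine that accepts it in exponential time. We use the standard reduction to Post's problem through computation histories (Sipser, 2013, Sec. 5.2; for its use with bounded nondeterministic computations, see Constable et al., 1974). It maps an input, in polynomial time, to an instance that has a match iff the machine accepts. An accepting computation of at most $\tau$ steps, with $\tau$ at least the input length, gives a match of length $O(\tau^2)$.

We may therefore choose $\kappa$, polynomial in the input length, so that the instance has either no match or a match of length at most $2^\kappa$. By Steps 1, 2 and 4, the two integer pencils (19) are tractable iff there is no match. They are computable in polynomial time, so tractability is coNEXP-hard. ∎

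**Remark 4.** Take the $4\times4$ pencils of Step 2 themselves as the family. Solutions are then unique for every *periodic* signal iff there is no match. So uniqueness for all periodic signals is undecidable, although uniqueness for all signals is decidable.
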